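\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{Safely Learning Linear Systems: A Short Proof by Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an unknown system may only be measured at states that are provably safe, the choice of early measurements determines which later ones are allowed. Ahmadi, Chaudhry, Sindhwani, and Tu showed that for linear dynamics and trajectories of length one, a greedy algorithm based on linear programming recovers the system whenever any safe strategy can. We give a simpler proof of their theorem. The main step is an exchange argument: until the system is identified, a single query borrowed from any successful strategy is both safe and new. We also obtain both subroutines of the algorithm from one containment test. This removes the longest part of the original development, a conic construction of the span of a projected polyhedron. Beyond linear algebra, the proof of the theorem uses only Farkas' lemma.
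\end{abstract}

\section{Introduction and Problem Formulation}

To identify a physical system one has to run it, and this can be dangerous while its model is uncertain. A cautious experimenter uses only initial states that are harmless under every model not yet ruled out. Each measurement may rule out more models and so unlock further states. Can a greedy experimenter reach a dead end that a better plan would have avoided? \citet{acst20} proved that this does not happen for linear systems observed one step at a time. This paper gives a short proof of their result.

Consider the system
\[
x_{t+1}=A_\star x_t ,
\]
where the matrix $A_\star$ is known only to lie in an \emph{initial uncertainty set} $U_0\subseteq\R^{n\times n}$. The state must be kept in a \emph{safety region} $S\subseteq\R^n$. A query at a point $x_\ell$ reveals $y_\ell=A_\star x_\ell$. To queries $x_1,\dots,x_k$ we associate three sets:
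\begin{align*}
U_k&:=\{A\in U_0\mid Ax_\ell=y_\ell,\ \ell=1,\dots,k\},\\
S_k^1&:=\{x\in S\mid Ax\in S\ \ \forall A\in U_k\},\\
L_k&:=\spn\{x_1,\dots,x_k\}\qquad(L_0=\{0\}).
\end{align*}
These are the remaining models, the states now known to be safe, and the subspace explored so far. The set $U_k$ contains $A_\star$, and by linearity all of its members agree with $A_\star$ on $L_k$. The task of \emph{one-step safe learning} is to choose finitely many queries $x_1,\dots,x_m$ with two properties:
\begin{enumerate}
\item \textbf{(Safety)} $x_k\in S^1_{k-1}$ for $k=1,\dots,m$;
\item \textbf{(Learning)} $U_m=\{A_\star\}$.
\end{enumerate}

For polyhedral $S$ and $U_0$, \citet[Theorem~6]{acst20} show that their greedy algorithm (Algorithm~1 below) accomplishes this task whenever it can be accomplished. We prove the same statement for the same algorithm (Theorem~\ref{thm:main}). As in the original, neither polyhedron needs to be bounded or full-dimensional, and the parameters of the algorithm are arbitrary.

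Our proof is organized around one question: does $S_k^1$ contain a point outside $L_k$? If learning is possible and not yet complete, then it does, and Lemma~\ref{lem:exchange} names such a point. Lemma~\ref{lem:test} finds such a point by linear programming. Section~\ref{sec:compare} lists the steps of the earlier proof that these two lemmas make unnecessary.

\section{Related Work}

The closest work is \citet{acst20}, to which the problem, the algorithm, Proposition~\ref{prop:lp}, Theorem~\ref{thm:main}, and Corollary~\ref{cor:n} are all due. Its treatment has four parts: a duality argument, a singleton test, a procedure that finds a basis inside a projected polyhedron with $2n^2$ linear programs, and an induction that compares the algorithm with an arbitrary safe strategy. The extended version \citep[Section~3]{acst23} has the same four parts and the same induction. We know of no other proof. Both papers also study longer trajectories and nonlinear systems, which we do not consider.

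The devices we use are classical. Selecting the first element of one feasible sequence that is new to another is the usual way to verify the exchange property of antimatroids; see \citet{kls91}. Optimizing over a polyhedron in directions normal to a subspace is the standard way to find its affine hull \citep{elp82}, and \citet{walter20} describes a version for polytopes that needs only $2n$ oracle calls. Dualizing an uncertain linear constraint is a basic technique of robust optimization \citep{bn99}.

Related ideas appear elsewhere in learning and control. \citet{sui15} study the region that can be reached by repeatedly enlarging a set of certified safe points. \citet{vw21} designs inputs online so that the rank of a data matrix increases, without safety constraints.

\section{One-Step Safe Learning of Linear Systems}

From now on, the safety region and the initial uncertainty set are the polyhedra
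\[
S=\{x\mid h_i^Tx\le b_i,\ i=1,\dots,r\},\qquad
U_0=\{A\mid \Tr(V_j^TA)\le v_j,\ j=1,\dots,s\},
\]
and a query at $x$ costs $c^Tx$. Section~\ref{sec:lp} expresses the search for a cheapest point of $S_k^1$ as a linear program. Section~\ref{sec:alg} states the algorithm and proves the theorem.

\subsection{Reformulation via Farkas' Lemma}\label{sec:lp}

We use the affine form of Farkas' lemma \citep[Corollary~7.1h]{schrijver86}. It states that if the system $Ma\le p$, $Ea=e$ has a solution, then all of its solutions satisfy $g^Ta\le\beta$ if and only if there are vectors $\mu\ge0$ and $\eta$ with
\[
g=M^T\mu+E^T\eta\qquad\text{and}\qquad p^T\mu+e^T\eta\le\beta .
\]

\begin{proposition}\label{prop:lp}
A point $x$ lies in $S_k^1$ if and only if it extends to a feasible solution of the following linear program, in which $\mu^{(i)}\in\R^s$ and $\eta_\ell^{(i)}\in\R^n$:
\begin{equation}\label{eq:lp}
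\begin{aligned}
\min_{x,\mu,\eta}\quad & c^Tx\\
\textnormal{s.t.}\quad & h_i^Tx\le b_i,\quad \mu^{(i)}\ge0 && i=1,\dots,r\\
& xh_i^T=\sum_{j=1}^s\mu_j^{(i)}V_j^T+\sum_{\ell=1}^k x_\ell\,\eta_\ell^{(i)T} && i=1,\dots,r\\
& \sum_{j=1}^s\mu_j^{(i)}v_j+\sum_{\ell=1}^k y_\ell^T\eta_\ell^{(i)}\le b_i && i=1,\dots,r.
\end{aligned}
\end{equation}
In particular, $S_k^1$ is convex.
\end{proposition}

\begin{proof}
Fix $x\in S$ and an index $i$. The system defining $U_k$ has the solution $A_\star$. Since $h_i^TAx=\Tr(xh_i^TA)$ and $\eta^TAx_\ell=\Tr(x_\ell\eta^TA)$, Farkas' lemma in the variable $A$ says that $h_i^TAx\le b_i$ holds on $U_k$ exactly when some $\mu^{(i)}\ge0$ and $\eta^{(i)}$ satisfy the last two lines of \eqref{eq:lp}.
\end{proof}

\subsection{The Algorithm and Its Correctness}\label{sec:alg}

We first restate the Safety and Learning conditions one matrix at a time. The letter $z$ distinguishes an arbitrary strategy from the queries of the algorithm.

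\begin{definition}[One-Step Safe Learning]\label{def:learn}
A sequence $z_1,\dots,z_m\in S$, with $m\ge0$, is \emph{successful} if every $A\in U_0$ satisfies:
\begin{enumerate}
\item \textbf{(Safety)} for each $j\le m$, if $Az_i=A_\star z_i$ for all $i<j$, then $Az_j\in S$;
\item \textbf{(Learning)} if $Az_i=A_\star z_i$ for all $i\le m$, then $A=A_\star$.
\end{enumerate}
One-step safe learning is \emph{possible} if a successful sequence exists.
\end{definition}

\medskip
\noindent\textbf{Algorithm 1} \citep{acst20}.

\noindent\textbf{Input:} polyhedra $S$ and $U_0$, a vector $c\in\R^n$, and a number $\varepsilon\in(0,1]$.

\noindent For $k=0,\dots,n-1$, carry out the following round.
\begin{enumerate}
\item If $U_k$ has only one element, return that element.
\item Let $x_k^\star$ be the $x$-part of an optimal solution of \eqref{eq:lp}.
\item If $x_k^\star\notin L_k$, put $x_{k+1}=x_k^\star$. Otherwise, compute a basis $B_k\subseteq S_k^1$ of $\spn(S_k^1)$, and
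\begin{enumerate}
\item if $B_k\subseteq L_k$, return ``impossible'';
\item if not, take the first $z\in B_k\setminus L_k$ and put $x_{k+1}=(1-\varepsilon)x_k^\star+\varepsilon z$.
\end{enumerate}
\item Measure $y_{k+1}=A_\star x_{k+1}$.
\end{enumerate}
After the last round, return $[y_1,\dots,y_n]\,[x_1,\dots,x_n]^{-1}$.
\medskip

\begin{remark}
The original algorithm presumes that \eqref{eq:lp} has an optimal solution. To cover all inputs, we let step~2 use any feasible solution if \eqref{eq:lp} is unbounded, and return ``impossible'' if it is infeasible. This changes no run on which the original is defined.
\end{remark}

Steps~1 and~3 can both be carried out with the following test.

\begin{lemma}[Containment]\label{lem:test}
Let $P$ be the projection of a polyhedron given by linear inequalities, and let $L=\{x\mid w_i^Tx=\beta_i,\ i=1,\dots,q\}$. With $2q$ linear programs, one can find a point of $P\setminus L$ or conclude that $P\subseteq L$.
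\end{lemma}

\begin{proof}
For each $i$ and each sign, maximize $t$ subject to $x\in P$, $t\le1$, and $t\le\pm(w_i^Tx-\beta_i)$. None of these programs is unbounded. One of them has a positive optimal value exactly when $P\not\subseteq L$, and its optimal $x$ then lies in $P\setminus L$.
\end{proof}

For step~1, find any $\hat A\in U_k$ by linear programming and test whether $U_k\subseteq\{\hat A\}$. For step~3, start from $B_k=\emptyset$ and add a point of $S_k^1\setminus\spn(B_k)$ for as long as one exists. The result is independent and spans $\spn(S_k^1)$. A subspace of dimension $i$ is defined by $n-i$ equations, so this takes at most $\sum_{i=0}^{n-1}2(n-i)=n(n+1)\le2n^2$ linear programs.

We now come to the main step. It holds for arbitrary queries $x_1,\dots,x_k$.

\begin{lemma}[Exchange]\label{lem:exchange}
If $U_k\neq\{A_\star\}$, then every successful sequence $z_1,\dots,z_m$ contains a point of $S_k^1\setminus L_k$.
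\end{lemma}

\begin{proof}
By Learning, some matrix of $U_k$ disagrees with $A_\star$ at some $z_j$. Take the smallest $j$ for which this occurs. All matrices of $U_k$ agree with $A_\star$ on $L_k$, so $z_j\notin L_k$. They also agree with $A_\star$ at $z_1,\dots,z_{j-1}$, so Safety gives $Az_j\in S$ for all $A\in U_k$. As $z_j\in S$, this means $z_j\in S_k^1$.
\end{proof}

\begin{theorem}\label{thm:main}
For all polyhedra $S$ and $U_0\ni A_\star$, all $c\in\R^n$, and all $\varepsilon\in(0,1]$, Algorithm~1 returns a matrix if and only if one-step safe learning is possible. Any matrix it returns is $A_\star$.
\end{theorem}

\begin{proof}
[``If''] The algorithm can return ``impossible'' in round $k$ only when $U_k\ne\{A_\star\}$ and either $S_k^1=\emptyset$ or $B_k\subseteq L_k$. In both cases $S_k^1\subseteq L_k$, which Lemma~\ref{lem:exchange} excludes if a successful sequence exists. Every other exit returns a matrix (the final inverse exists by the next paragraph).

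[``Only if''] In any run, each query satisfies $x_{k+1}\in S_k^1\setminus L_k$. When $x_{k+1}=x_k^\star$, this follows from Proposition~\ref{prop:lp} and the test in step~3. In step~3(b), the point $(1-\varepsilon)x_k^\star+\varepsilon z$ lies in $S_k^1$ by convexity, and it lies outside $L_k$ because $x_k^\star\in L_k$, $z\notin L_k$, and $\varepsilon\neq0$. The queries are therefore safe and linearly independent. If the algorithm returns in step~1, then $U_k=\{A_\star\}$. If it completes all $n$ rounds, then $L_n=\R^n$, so $U_n=\{A_\star\}$ and the returned matrix is $A_\star$. In both cases its own queries form a successful sequence.
\end{proof}

Since the algorithm makes at most one query per round, the bound of \citet{acst20} on the number of measurements follows.

\begin{corollary}\label{cor:n}
If a successful sequence exists, then there is one of length at most $n$.
\end{corollary}

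\subsection{Comparison with the Earlier Proof}\label{sec:compare}

Proposition~\ref{prop:lp} is the duality step of \citet{acst20} in condensed form, and we claim no new idea there. It is needed because the algorithm is defined through \eqref{eq:lp}. The simplifications are in the other two substantial steps.

\paragraph{No conic description of the span.}
To find a basis inside a projected polyhedron $P$, the earlier proof searches $\spn(P)$ for a vector orthogonal to the points already found. For this it describes $\spn(P)$ as a difference of two homogenized copies of $P$, in variables $(x,x^\pm,y^\pm,\lambda^\pm)$. It proves in both directions that this system detects a missing dimension. It then shifts a solution to make $\lambda^\pm$ nonzero, and rescales to get back to a point of $P$. Lemma~\ref{lem:test} optimizes over $P$ itself, so all of these steps disappear, and the same lemma supplies the singleton test.

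In fact, the basis need not be computed. One call of Lemma~\ref{lem:test} with $P=S_k^1$ and $L=L_k$ decides between steps~3(a) and~3(b) and provides $z$, using $2(n-k)$ linear programs instead of $2n^2$. This is still a run of Algorithm~1, since any nonzero $z\in S_k^1$ is the first vector of some basis of $\spn(S_k^1)$ contained in $S_k^1$.

\paragraph{No simulation of a competing strategy.}
The earlier proof assumes that the algorithm fails and introduces a second family of uncertainty sets and a second family of safe sets for a competing strategy. An induction through inclusions among these sets traps every competing query in the algorithm's last safe set, and a final inclusion shows that the competitor fails too. Lemma~\ref{lem:exchange} rests on the same underlying fact, that fewer models leave more states safe. However, it examines only one query of the competitor and needs neither auxiliary family.

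\subsection{Numerical Example}

We illustrate both outcomes on an instance that can be checked by hand. Let $S=[0,1]^4$, $c=-(1,1,1,1)^T$, and
\[
U_0=\{\diag(a)\mid a_1\ge0,\quad a_{i+1}\ge a_i-1\ \ (i=1,2,3),\quad a_i\le1\ \ (i=1,\dots,4)\}.
\]
Write $e_1,\dots,e_4$ for the coordinate vectors. Suppose that $k\le3$, that $L_k=\spn\{e_1,\dots,e_k\}$, and that the measurements have revealed $a_1=\dots=a_k=1$. Then $a_{k+1}$ ranges over $[0,1]$, while every later entry can still be negative. Hence
\[
S_k^1=[0,1]^{k+1}\times\{0\}^{3-k},
\]
and the algorithm queries $x_{k+1}=e_1+\dots+e_{k+1}$.

If $A_\star=I$, this continues for four rounds and the algorithm returns $I$. The sequence $e_1,\dots,e_4$ is also successful, and in round $k$ the point that Lemma~\ref{lem:exchange} borrows from it is $e_{k+1}$.

If $A_\star=\diag(1,\tfrac12,1,1)$, the first two queries are the same. Afterwards both $a_3$ and $a_4$ can still be negative, so $S_2^1=[0,1]^2\times\{0\}^2\subseteq L_2$ and the algorithm returns ``impossible''. By Lemma~\ref{lem:exchange}, no successful sequence exists, even though $A_\star$ maps all of $S$ into $S$.

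\begin{thebibliography}{9}

\bibitem[Ahmadi et~al.(2020)]{acst20}
A.~A. Ahmadi, A.~Chaudhry, V.~Sindhwani, and S.~Tu.
Safely learning dynamical systems from short trajectories.
arXiv:2011.12257, 2020.

\bibitem[Ahmadi et~al.(2023)]{acst23}
A.~A. Ahmadi, A.~Chaudhry, V.~Sindhwani, and S.~Tu.
Safely learning dynamical systems.
arXiv:2305.12284, 2023.

\bibitem[Ben-Tal and Nemirovski(1999)]{bn99}
A.~Ben-Tal and A.~Nemirovski.
Robust solutions of uncertain linear programs.
\emph{Operations Research Letters}, 25(1):1--13, 1999.

\bibitem[Edmonds et~al.(1982)]{elp82}
J.~Edmonds, L.~Lov\'asz, and W.~R. Pulleyblank.
Brick decompositions and the matching rank of graphs.
\emph{Combinatorica}, 2(3):247--274, 1982.

\bibitem[Korte et~al.(1991)]{kls91}
B.~Korte, L.~Lov\'asz, and R.~Schrader.
\emph{Greedoids}. Springer, 1991.

\bibitem[Schrijver(1986)]{schrijver86}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}. Wiley, 1986.

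\bibitem[Sui et~al.(2015)]{sui15}
Y.~Sui, A.~Gotovos, J.~Burdick, and A.~Krause.
Safe exploration for optimization with Gaussian processes.
In \emph{International Conference on Machine Learning}, 2015.

\bibitem[van Waarde(2021)]{vw21}
H.~J. van Waarde.
Beyond persistent excitation: online experiment design for data-driven modeling and control.
arXiv:2102.11193, 2021.

\bibitem[Walter(2020)]{walter20}
M.~Walter.
Face dimensions of general-purpose cutting planes for mixed-integer linear programs.
arXiv:2011.06076, 2020.

\end{thebibliography}

\end{document}
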